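# The Memory Cost of Player-Optimality in Decentralized Dynamic Stable Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gao and Zhang showed that players who observe only their own accept/reject outcomes can maintain the player-optimal stable matching (POSM) under unannounced arrivals and departures, at a mismatch cost logarithmic in the horizon $T$. Their players share no clock, but each one counts its rounds exactly. We ask how much a player has to remember, and answer this for known preferences and a fixed number $K$ of arms.

Let $t_*$ be the time of the last arrival or departure. For every $\gamma\in[0,1]$, we give a randomized protocol with expected cost $O(t_*+\log T+T^{(1-\gamma)/2})$ in which a player uses, with high probability, $O(t^\gamma\log^3t)$ states in its first $t$ rounds. For $K\ge3$ this is optimal up to logarithmic factors: any protocol that uses $S(t)$ states and converges in time $O(t_*)$ has expected cost $\Omega(\sqrt{T/S(T)})$ on a fixed static market. Such a protocol therefore needs $(1-o(1))\log_2T$ bits to have logarithmic cost. This requirement comes from player-optimality. Under the same feedback, the arm-optimal stable matching can be maintained at expected cost $O(t_*+\log T)$ with $O(\log\log T)$ bits.

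## 1 Introduction

When the participants of a two-sided market are fixed, deferred acceptance (DA) finds the player-optimal stable matching (POSM) once and for all [GS62]. When players come and go without notice, the matching must be checked repeatedly, and every check disturbs it. Chen, Gao and Zhang [CGZ26] count the rounds in which the realized matching is not the current POSM. Their protocol SC-DA bounds this count by $O(t_*+K^2\log T)$ without a common clock. It does rely on exact private clocks: the players wait for intervals comparable to their age, and then act within a few rounds of one another. We ask whether the problem itself demands this precision. A clock is a counter, so this is a question about memory.

For an example, take players $p,q,x$ and arms $0,1,2$ with the following rankings.

$$
\begin{array}{lll}
p:\ 1\succ0\succ2,&\quad q:\ 0\succ1\succ2,&\quad x:\ 0\succ2\succ1,\\
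0:\ p\succ x\succ q,&\quad 1:\ q\succ p\succ x,&\quad 2:\ p\succ q\succ x.
\end{array}\tag{1}
$$

The POSM is $\{(p,0),(q,1),(x,2)\}$. If $x$ leaves, the remaining pairs are still stable, but player-optimality now requires $p$ and $q$ to swap. The departure can be noticed only if $q$ proposes to arm $0$ while $p$ is elsewhere. Neither player can prompt the other to move, since each is the favorite of its own arm. Thus the two must repeatedly leave their arms *in the same round*, with no signal in between. Exact clocks make this cheap. Independent random attempts make it cost about $\sqrt T$, by the birthday paradox. We determine the trade-off between these extremes.

### 1.1 Our Contributions

All results concern known preferences. Memory is the number of states that a player uses with high probability, including any clock it keeps.

**Player-optimal matching with limited memory.** For each $\gamma\in[0,1]$ we design Roll-Call Deferred Acceptance (RC-DA). It uses $O(K^3t^\gamma\log^3(Kt))$ states and has expected cost $O(t_*+K^2\log T+KT^{(1-\gamma)/2})$ (Theorem 1). For every fixed $K$, cost $O(t_*+\sqrt T)$ is therefore attainable with $O(\log\log T)$ bits.

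**A memory–maintenance trade-off.** For $K\ge3$, every randomized protocol with linear convergence speed satisfies
$$
(\text{number of states})\cdot(\text{expected cost})^2=\Omega(T)
$$
on the market (1), even if only one player has limited memory (Theorem 2). Slower convergence barely helps. If the cost is merely sublinear on every instance, the product is still at least $T/\log^4T$ for infinitely many $T$.

**Arm-optimal matching.** For every $K\geq 2$, the arm-optimal stable matching can be maintained with $O(K^4\log^2(Kt))$ states at expected cost $O(t_*)+C_K\log T$, where $C_K$ depends only on $K$ (Theorem 3). So for fixed $K\ge3$ and logarithmic cost, the proposers' own optimum needs exponentially more bits than the optimum of the other side.

### 1.2 Related Work

**Dynamic matching markets.** The closest work is [CGZ26], whose model we use. Its protocols store the local time and so use at least $t$ states. Its lower bound of $\Omega(t_*+\log T)$ for linear convergence speed does not involve memory. RC-DA takes its WORK mode and the notion of a mature entry from SC-DA, and adapts its sweep and handoff. We replace the calibrated deadlines of SC-DA by a roll call. We know of no earlier memory bound for this problem.

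**Rendezvous and approximate timing.** Two radios with an unknown clock offset of at most $d$ need $\Theta(\sqrt d)$ awake slots to find each other [BKO12]. That bound concerns an adversarial initial offset, which a single contact removes. In our lower bound the players start in perfect synchrony and cannot keep it. The roll call resembles low-power listening and scheduled channel polling in sensor networks [PHC04, YSH06], and our timers are a form of approximate counting [Mor78]. Norris, Peres and Zhai [NPZ17] proved that an $n$-state Markov chain first hits a given state at time $t$ with probability at most $n/t$. Our Lemma 6 extends their argument from first visits to all visits.

**Uncoordinated matching dynamics.** In static markets, random improvement dynamics reach a stable matching [RV90, AGM+11], and there are uncoordinated rules for learning a stable matching [ES24] or the POSM [SFM24]. Our arm-optimal protocol uses the two-phase improvement argument of [AGM+11] and the rotations of [IL86]. The player $x$ in (1) is an interrupter in the sense of [Kes10].

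## 2 Preliminaries

### 2.1 Dynamic Market and Stable Matching

There are $K\ge2$ arms, numbered $0,\dots,K-1$, and rounds $t=1,2,\dots$. Each player is active in one interval of rounds, and at most $K$ players are active at a time. Preferences on both sides are strict and complete. An instance $I$ fixes the preferences and finitely many arrivals and departures in advance. The last of these occurs in round $t_*$, and the players present afterwards form the nonempty *final market*. An instance with $t_*=1$ is *static*.

Besides the POSM, we consider the arm-optimal stable matching (AOSM). It is the best stable matching for every arm and the worst for every player. All stable matchings match the same set of arms. See [GI89] for these facts.

### 2.2 Decentralized Protocols and Their Memory

In each round, every active player proposes to one arm, and every arm accepts its favorite proposer. A player knows $K$ and its own preferences, and observes only whether it was accepted.

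We describe a player as a probabilistic automaton with countably many states and private coins. Its proposal is drawn from a distribution determined by its state. Its next state is drawn from a distribution determined by the state, the proposal and the outcome. These rules do not depend on time, so a player that needs a clock must keep it in its state. Every protocol has this form, since the state may be the whole history.

**Definition 1 (Memory).** A player *uses $S(t)$ states* if, for every instance and every $t\ge1$, some set of at most $S(t)$ states contains the player's states in all of its first $t$ rounds with probability at least $1-1/t$. We also say that it uses $\log S(t)$ bits. A protocol uses $S(t)$ states if every player does.

Logarithms are to base two. We do not charge for describing the rules or for sampling biased coins.

### 2.3 Performance Measurement

The mismatch cost $D(T;I)$ is the number of rounds $t\le T$ whose accepted pairs do not form the POSM of the players active in round $t$. We define $D^\circ(T;I)$ in the same way with the AOSM.

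Following [CGZ26], a protocol has *linear convergence speed* if for every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that every instance satisfies
$$
\mathbb E[D(t_*+h;I)-D(t_*;I)]\le\varepsilon h\qquad\text{for all }h\ge c_\varepsilon t_*.
$$

## 3 Player-Optimal Matching with Limited Memory

In RC-DA, a player of age $t$ knows its age only up to a constant factor. It keeps exact time only modulo a *frame* of about $t^\gamma$ rounds. Roughly once every $t^{(1+\gamma)/2}$ rounds it *polls*, at a fixed position in the frame, to see whether a recomputation has been announced. To announce one, a leader signals once per frame for long enough that everyone polls. The polls and the signals each cost about $t^{(1-\gamma)/2}$ per doubling of time.

### 3.1 The Roll-Call Deferred Acceptance Protocol

As in SC-DA, arm $0$ is called BUS and arm $1$ is called PARK. Fix $\gamma\in[0,1]$ and put
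$$
B=8K,\quad J=K^2+5K+1,\quad L_j=B2^j,\quad P_j=B2^{\lfloor(1+\gamma)j/2\rfloor},\quad F_j=B2^{\lfloor\gamma\max\{j,0\}\rfloor}.
$$
Each $F_j$ divides $F_{j+1}$, and $F_j\le P_j\le L_j$ for $j\ge1$.

**Timers and levels.** Every player has a *level*, initially $1$. A *timer of length $L$* started at level $j$ works as follows, with $r=24\lceil\log L_j\rceil$. If $L\le r$, it rings after exactly $L$ rounds. Otherwise it tosses a fresh coin of bias $r/L$ in each round and rings at the $r$-th head. The timer is *accurate* if its duration lies in $[L/2,2L]$.

Level $j$ lasts for one timer of length $L_j$, after which level $j+1$ begins. All other timers are called *auxiliary*. Independently of its level, a player cycles through the modes SEEK, WORK and REPLAY, starting in SEEK.

**SEEK.** The player begins as a *candidate*. It proposes to BUS for $J$ rounds. It then repeats a *block* of $B$ proposals, made of four copies of
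$$
(0,1,0,2,\dots,0,K-1,0,0).
$$
If all proposals of a block are accepted, it enters WORK as a *leader*. A rejection at BUS immediately turns a candidate into a *follower*. A follower proposes to BUS until it is accepted twice in a row, and then enters WORK. The player keeps its role until it next enters SEEK.

**WORK.** This mode is that of SC-DA and lasts $J$ rounds. The player proposes to PARK for $2K$ rounds and to its favorite arm for $2K+1$ rounds, ignoring the outcomes. In the remaining rounds it runs DA: it starts at its favorite arm and moves one step down its list after each rejection, if possible. It saves its last proposal as $y$ and enters REPLAY.

**REPLAY.** Let $k$ be the player's level in the first round of this visit. Let $u$ be the number of rounds completed in the visit, stored only modulo $F_{k+5}$. The player proposes to $y$ except as follows.

- *Leader.* When its level first exceeds $k$, the leader begins the *call* and starts a timer of length $16P_{k+5}$. During the call, whenever $2K\le u\bmod F_{k-5}<4K$, it proposes to BUS if $u$ is even and to PARK if $u$ is odd. In the first round after the ring with $u\equiv0\pmod{F_{k+5}}$, the call is over and the leader enters SEEK.
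- *Follower.* A *poll* consists of proposals to BUS in two consecutive rounds with $u\bmod F_k=2K,\,2K+1$. It is *positive* if the first is rejected and the second is accepted. The follower starts a timer of length $P_k$ and polls at the first opportunity after the ring. It repeats this until a poll is positive, and then becomes *summoned*.
- *Summoned follower.* It polls at every opportunity, and proposes to PARK whenever $2K+2\le u\bmod F_{k-5}<4K$. After a poll that is not positive, it enters SEEK.

There are two emergency exits from REPLAY to SEEK:

- **(E1)** The player is rejected in a round with $u\bmod B\ge6K$.
- **(E2)** Its level reaches $k+20$.

A replaying player deviates from $y$ only when $2K\le u\bmod B<4K$.

### 3.2 Performance Upper-Bounds

**Theorem 1 (Memory and mismatch of RC-DA).** For every $K\ge2$ and $\gamma\in[0,1]$, RC-DA uses $O(K^3t^\gamma\log^3(Kt))$ states. For every instance $I$ and every $T\ge2$,
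$$
\mathbb E[D(T;I)]=O\big(t_*+K^2\log T+KT^{(1-\gamma)/2}\big).
$$
The hidden constants depend only on $\gamma$. In particular, RC-DA has linear convergence speed.

The proof uses three lemmas, proved in Appendix A. The first contains all the probability in the analysis.

**Lemma 1 (Approximate clocks).** For every instance there is a random round $Z\ge t_*+J$ with $\mathbb EZ=O(t_*+K^2)$ such that the following holds for every active player in every round $t\ge Z$. Its level $j$ satisfies
$$
t/16<L_j\le3t,\tag{2}
$$
and any auxiliary timer it starts in round $t$ is accurate. Moreover, for every player and $t\ge1$, with probability at least $1-1/t$ the player's level satisfies $2^j\le2t$ throughout its first $t$ rounds.

The *root* is the player of the final market that BUS ranks highest. A round $c$ is a *mature entry* if the root enters WORK as a leader in round $c$, while every other player is a follower in SEEK that was rejected in round $c-1$.

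**Lemma 2 (Recovery).** If the root enters SEEK in a round $v\ge Z$, its next entry into WORK is mature. If in addition all players are in SEEK in round $v+J$, this entry occurs in round $v+J+B$. There is a mature entry $c\ge Z$ with $c=O(Z)$.

**Lemma 3 (Maintenance).** Let $c\ge Z$ be a mature entry, and let $k$ be the root's level in round $c+J$. The root's next WORK entry $c'$ is mature, and its level in round $c'+J$ exceeds $k$. The interval $[c+J,c'+J)$ contains $O(K^2+K2^{(1-\gamma)k/2})$ mismatched rounds.

*Proof of Theorem 1.* Take the mature entry $c=O(Z)$ from Lemma 2 and charge every round before $c+J$. Then apply Lemma 3 repeatedly. The resulting intervals have distinct levels $k$. By (2), those that begin by round $T$ have $2^k\le T$. Hence
$$
D(T;I)\le O(Z)+\sum_{1\le k\le\log T}O\big(K^2+K2^{(1-\gamma)k/2}\big).
$$
Taking expectations gives the cost bound.

For the memory bound, restrict to levels with $2^j\le2t$, as Lemma 1 permits. The level and its timer take $O(\log^2(Kt))$ values. The other variables of SEEK and WORK take $O(K^3)$ values. In REPLAY there are $K$ choices for $y$, $O(Kt^\gamma)$ for the stored $u$, and $O(\log(Kt))$ for the auxiliary timer. Both $k$ and that timer's starting level are within $20$ of the current level. Multiplying these counts proves the bound. ∎

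## 4 Lower-Bounds and Optimality

### 4.1 Memory and Necessary Mismatches

For $K\ge3$, let $I_0$ be the static instance (1). Any further arms come last in the players' lists and rank $p\succ q\succ x$.

**Theorem 2 (Necessary memory).** Let $K\ge3$. Consider a randomized protocol in which player $p$ uses $S(t)$ states. The other players may have unlimited memory.

1. If the protocol has linear convergence speed, then $S(T)\,(\mathbb E[D(T;I_0)])^2=\Omega(T)$ as $T\to\infty$, with a constant depending only on $c_{1/2}$.
2. If $\mathbb E[D(T;I)]=o(T)$ for every instance $I$, then $S(T)\,(\mathbb E[D(T;I_0)])^2\ge T/\log^4T$ for infinitely many $T$.

**Proof ideas.** Say that $p$ is *away* when it does not propose to arm $0$, and that $q$ is *away* when it does not propose to arm $1$. A *meeting* is a round in which both are away. To be able to recover from a departure of $x$, a protocol must keep holding meetings in $I_0$. The following lemma bounds how likely they are.

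**Lemma 4 (The cost of meetings).** Suppose $p$ uses $S(t)$ states. In $I_0$, for all $1\le\tau\le T$,
$$
\Pr[\text{some round in }[\tau,T]\text{ is a meeting}]\le\frac1T+49\left(\frac{T\,S(T)\,(\mathbb E[D(T;I_0)])^2}{\tau^2}\right)^{1/3}.
$$

Between meetings, $p$ and $q$ evolve as independent Markov chains. A chain with $S$ states that is away only $d$ times can be away at a prescribed step $\ell$ with probability only $O(Sd/\ell)$. A gap of length $\ell$ between meetings therefore typically costs $\Omega(\sqrt{\ell/S})$. An averaging argument shows that no mixture of short and long gaps does better. The proofs are in Appendix B.

### 4.2 Representative Memory Budgets

Table 1 collects the bounds. In the first two rows, each further bit of memory saves a factor of $\sqrt2$ in cost, up to an overall gap of $\log^{3/2}T$ that we do not close.

| Target | States | Upper bound | Lower bound |
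|---|---|---|---|
| POSM | $O(\log^3t)$ | $O(\sqrt T)$ | $\Omega(\sqrt T/\log^{3/2}T)$ |
| POSM | $O(t^\gamma\log^3t)$, $0<\gamma<1$ | $O(T^{(1-\gamma)/2})$ | $\Omega(T^{(1-\gamma)/2}/\log^{3/2}T)$ |
| POSM | $O(t\log^3t)$ | $O(\log T)$ | $\Omega(\log T)$ |
| AOSM | $O(\log^2t)$ | $O(\log T)$ | $\Omega(\log T)$ |

*Table 1: Worst-case expected cost on static instances, for fixed $K\ge3$ and linear convergence speed toward the stated target.*

The last two lower bounds are from [CGZ26, Theorem 3]. Every market in that proof has a unique stable matching, so the proof covers both targets.

## 5 Arm-Optimal Matching with Limited Memory

### 5.1 The Performance Guarantee

**Theorem 3 (Maintaining the AOSM).** For every $K\ge2$ there are a constant $C_K$ and a protocol using $O(K^4\log^2(Kt))$ states such that, for every instance $I$ and $T\ge2$,
$$
\mathbb E[D^\circ(T;I)]\le O(t_*)+C_K\log T.
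$$

The constant $C_K$ given by our proof is at least exponential in $K$.

The asymmetry with Theorem 2 has a simple cause. A stable matching fails to be arm-optimal when there is a cycle in which each player can *displace* the next. A displaced player notices this without polling. So the cycle can be traced one player at a time, with no agreement on timing.

### 5.2 The Relay Protocol

Each player runs the levels of Section 3.1, with no auxiliary timers. It keeps a *home* arm, initially $0$, and a *flag*, initially down. It proposes to its home unless it is scanning. Let $C$ be a sufficiently large power of two, depending only on $K$.

- **Scan.** A scanning player proposes to the arms other than its home, one per round and in order of preference, until it is accepted or has tried them all. If it is accepted by an arm that it prefers to its home, it raises its flag.
- **Relay.** Suppose a player is rejected at home after being accepted there in the previous round. With probability $1/2$, it starts a scan in the next round.
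- **Wake-up.** At the end of each round, a player at level $j$ wakes up with probability $\min\{1,C/L_j\}$, cancelling any current scan or countdown. If its flag is up, it lowers the flag and picks a uniformly random arm as its home. Otherwise it starts a scan and a countdown of $K^2$ rounds. A rejection at home during the countdown raises its flag.

At the AOSM with all flags down, an isolated wake-up starts a chain of scans that dies out and raises no flag. From any other state, some bounded sequence of wake-ups can lead to the AOSM. Appendix C derives Theorem 3 from these two facts.

## Appendix A: Analysis of RC-DA

### A.1 Proof of Lemma 1

Let an interrupted timer keep running in the analysis, so that its accuracy is always defined. Consider a timer of length $L$ started at level $j$, and condition on the past. If it tosses coins, then ringing too early requires $r$ heads where at most $r/2$ are expected. Ringing too late requires fewer than $r$ heads where $2r$ are expected. By Chernoff bounds, the timer is inaccurate with probability at most
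$$
e^{-r/6}+e^{-r/4}\le2L_j^{-5}.\tag{3}
$$
Its duration has second moment at most $2L^2$.

Fix a player of the final market. Call level $j$ *bad* if its level timer is inaccurate, or if one of the first $2L_j$ auxiliary timers started at level $j$ is inaccurate. This has probability at most $6L_j^{-4}$. At most one auxiliary timer starts per round, so all timers of a level that is not bad are accurate.

Let $A_j$ be the age at which level $j$ begins. Let $j^*$ be the last bad level, or $0$ if there is none; it is almost surely finite. Put $Y=A_{j^*+1}+L_{j^*+1}$. The $L^2$-norm of $A_{j+1}+L_{j+1}$ is at most $5L_j$, so Cauchy–Schwarz gives
$$
\mathbb EY\le L_1+\sum_{j\ge1}5L_j\sqrt6\,L_j^{-2}=O(K).
$$
At any age $a\ge2Y$, the level $j$ exceeds $j^*$. Summing the durations of the accurate level timers gives
$$
(L_j-Y)/2\le A_j\le a<A_{j+1}\le Y+4L_j.
$$
Hence $a/8<L_j\le3a$.

Set $Z=2t_*+J+4\sum_iY_i$, where the sum is over the final market. In a round $t\ge Z$, the age of player $i$ lies in $[t/2,t]$ and is at least $2Y_i$. This proves (2) and the accuracy claim.

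For the last assertion, let $j\ge1$ be minimal with $L_j>2t$. Then $2^j\le2t$. Passing level $j$ within $t$ rounds requires its timer to be inaccurate, which by (3) has probability at most $1/t$. ∎

### A.2 Mature Executions

Number the players of the final market $1,\dots,n$ in the order of BUS, so that player $1$ is the root. The next lemma is from [CGZ26, Appendix A.1]. We recall its proof to check that our REPLAY mode does not affect it.

**Lemma 5.** Let $c\ge Z$ be a mature entry and put $o=c+J$. Player $i$ enters REPLAY in round $o+2(i-1)$, with its POSM arm as $y$. The POSM is realized throughout $[o,o+2K)$.

*Proof.* While earlier entrants are at PARK, the best remaining follower is accepted twice at BUS. So player $i$ enters WORK in round $c+2(i-1)$. All parking ends before round $c+4K$, and no earlier rejection in WORK is acted upon. From then on the players execute DA, with some rejections processed late, which does not change its result.

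From round $c+6K-1$, every rejection is processed at once. There are at most $K(K-1)$ steps down the lists. Hence some round up to $c+6K-1+K(K-1)=o-2$ has no rejection and realizes the POSM.

Before round $o+2K$, no replaying player deviates from $y$. Since $o\ge6K$, (2) gives
$$
o/16<L_j\le4o\quad\text{for every player's level }j\text{ in }[o,o+2K).\tag{4}
$$
So (E2) does not occur in this interval, and the matching persists. ∎

### A.3 Proof of Lemma 2

We consider only rounds from $Z$ on. The root is never rejected at BUS. While it is a candidate, it proposes to BUS in at least one of any two consecutive rounds. This has two consequences during such a period.

**(a)** No other player is accepted at BUS twice in a row. Note that every entry into WORK immediately follows two such acceptances.

**(b)** If all players are in SEEK throughout one of the root's blocks, that block succeeds. Indeed, another player in SEEK leaves BUS only in the round after BUS accepted it, and in that round the root is back at BUS. So the root's other proposals are unopposed.

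*Maturity.* Suppose the root enters SEEK in round $v$. It wins BUS in round $v$. By (a), no other player enters WORK from round $v+1$ through the root's own entry. So from round $v+J$ no other player is in WORK, and no REPLAY visit begins later than that round.

Consider a player that is in REPLAY at the start of the root's successful block. Before its last two rounds, the block visits that player's arm $y$ four times at spacing $2K$. One of these visits has $u\bmod B\ge6K$. If the player is still replaying then, it is rejected and takes exit (E1).

Thus all other players are in SEEK in the last two rounds of the block. Each proposes to BUS in one of them and is rejected. Each is therefore a follower that is rejected in the last round, and the entry is mature. If all players are in SEEK in round $v+J$, then the first block succeeds by (a) and (b), and the entry occurs in round $v+J+B$.

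*Time.* We claim that any mode visit of the root in progress in round $t\ge Z$ ends by round $O(t)$.

- WORK lasts $J\le t$ rounds.
- A REPLAY visit of any player has $L_k\le3t$. By (2) and (E2), it ends by round $48\cdot2^{20}t$.
- As a follower, the root leaves SEEK within two rounds.
- While the root remains a candidate, no other player enters WORK after round $t+1$. So all players are in SEEK by round $O(t)$, and the next complete block succeeds by (b).

After at most three visits the root enters SEEK afresh, and that visit ends in a mature entry. ∎

### A.4 Proof of Lemma 3

Put $o=c+J$, and write $w=t-o$ in round $t$. By Lemma 5, the counter of player $i$ is $u_i=w-2(i-1)$. Let $k_i$ be the level it stores on entering REPLAY, so that $k_1=k$. By (4), any two of these levels differ by at most $5$. Therefore
$$
F_{k_i-5}\mid F_{k_{i'}}\mid F_{k_i+5}\qquad\text{for all }i,i'.\tag{5}
$$
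Put $P=P_{k+5}$, so that $P\le128o$. Let $v$ be the round in which the root's timers schedule the end of the call.

*No emergency exit occurs while all players replay.* By (2), the call begins by round $16L_k\le64o$. Its timer is accurate, so it lasts between $8P$ and $33P$ rounds. Thus $v<2^{13}o$. Until round $v$, every level $j$ satisfies $L_j<2^{16}o<L_{k_i+20}$ for all $i$, which excludes (E2).

The saved arms are distinct, so a rejection requires some player $i$ to deviate, with $u_i\bmod B\in[2K,4K)$. Counters differ by less than $2K$. So in that round every counter is below $6K$ modulo $B$, which excludes (E1).

*Outcomes of polls.* Follower $i$ polls only when $w\bmod B$ equals $2K+2(i-1)$ or $2K+2(i-1)+1$. So different followers poll in different rounds. Let $h$ be the follower whose saved arm is BUS, if there is one. During a poll of $i$, only two players can cause its rejection: the root, and $h$ if $h<i$.

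- Before the call, the root makes the same proposal in both rounds. If both rounds lie in the call, then by (5) it is at BUS in the first and at PARK in the second.
- If $h<i$ and $h$ is not summoned, then $h$ is at BUS in both rounds, and the poll is not positive. In this case we say that $i$ is *blocked*.
- If $h<i$ and $h$ is summoned, then by (5) the values of $u_h\bmod F_{k_h-5}$ are $2K+2(i-h)$ and $2K+2(i-h)+1$. So $h$ is at PARK in both rounds.

Consequently, a poll that ends before the call is not positive. A poll inside the call is positive exactly when its player is not blocked. A summoned follower was not blocked when it was summoned, and it never becomes blocked. So all its later polls before round $v$ are positive. By induction on the rounds, nobody leaves REPLAY before round $v$.

*Everyone answers the call.* An unsummoned follower waits at most $2P$ rounds for its timer, and at most $P$ more for an opportunity to poll. Since $P\ge8K$, it completes a poll within any $4P$ consecutive rounds from $o$ on. Follower $h$ is never blocked, so it is summoned within the first $4P$ rounds of the call. All other followers are summoned within the next $4P$ rounds.

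In round $v$ we have $w\equiv0\pmod{F_{k+5}}$. By (5), every follower still replaying polls within $[v,v+4K)$. The root is at BUS throughout these rounds, so the polls are not positive. Hence all players are in SEEK by round $v+4K\le v+J$. Lemma 2 gives the mature entry $c'=v+J+B$. The root's level has exceeded $k$ since the call began.

*Cost.* The interval $[v,c'+J)$ has $O(K^2)$ rounds. A round in $[o,v)$ is mismatched only if some player deviates from its saved arm.

Polls of an unsummoned follower $i$ are at least $P_{k_i}/2$ rounds apart, and $v-o=O(L_k)$. So each follower makes $O(2^{(1-\gamma)k/2})$ such polls. All other deviations occur during the call, in rounds with $w\bmod F_{k-10}<6K$. There are $O(KP/F_{k-10})=O(K2^{(1-\gamma)k/2})$ such rounds. ∎

## Appendix B: Lower Bounds

For $\tau\ge2$, let $I_\tau$ be $I_0$ with $x$ departing at the start of round $\tau$. The rankings give three facts.

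- **(F1)** In $I_0$ and in $I_\tau$, in a round that is not a meeting, $p$ is rejected exactly when it proposes to arm $1$, and $q$ exactly when it proposes to arm $0$.
- **(F2)** In $I_0$, every round in which $p$ or $q$ is away is mismatched.
- **(F3)** In $I_\tau$, every round from $\tau$ on that is not a meeting is mismatched.

### B.1 An Inequality for Markov Chains

**Lemma 6.** Let $Q$ be a substochastic matrix on at most $S$ states. For all $n\ge0$ and all states $a,b$,
$$
(n+1)\,Q^n(a,b)\le S\sum_{s=0}^nQ^s(a,b).
$$

*Proof.* The left side equals $\sum_z\sum_{s=0}^nQ^s(a,z)Q^{n-s}(z,b)$. Fix $z$, and let $f_r$ be the probability that the chain started at $a$ first visits $z$ at time $r\ge0$. Since $Q^s(a,z)\le\sum_{r\le s}f_r$,
$$
\sum_{s=0}^nQ^s(a,z)Q^{n-s}(z,b)\le\sum_{r=0}^nf_r\sum_{v=0}^{n-r}Q^v(z,b)=\sum_{s=0}^n\sum_{r=0}^sf_rQ^{s-r}(z,b).
$$
The last inner sum is the probability of being at $b$ at time $s$ having visited $z$. It is at most $Q^s(a,b)$. Summing over $z$ proves the lemma. ∎

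### B.2 Proof of Lemma 4

Write $S=S(T)$ and $m=\mathbb E[D(T;I_0)]$. We may assume $m>0$, since otherwise there is almost surely no meeting by round $T$. Let $\Sigma$ be the set of states given by Definition 1 for $p$. Let $G$ be the event that $p$ stays in $\Sigma$ in rounds $1,\dots,T$, so that $\Pr[G]\ge1-1/T$.

For a round $s\le T$, consider the rounds from $s$ through the first meeting in $[s,T]$. Let $\ell_s$ be their number, and let $d_s$ be the number of them that are mismatched. If there is no such meeting, put $\ell_s=d_s=\infty$.

*Step 1: one gap.* We claim that for every integer $L\ge1$ and real $d>0$,
$$
\Pr[G,\ L\le\ell_s<\infty,\ d_s\le d]\le6Sd^2/L.\tag{6}
$$
A finite $d_s$ is a positive integer, so we may assume that $d$ is one too. Condition on the history before round $s$ and on the resulting states, and assume that the state of $p$ lies in $\Sigma$.

From these states, run $p$ and $q$ separately, feeding each the outcomes listed in (F1). The two *solo runs* are independent. By (F1), they can be coupled with the true execution so that states and proposals agree up to and including the first meeting.

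Kill the solo run of $p$ when it leaves $\Sigma$. Also kill it, independently with probability $1/(d+1)$, after each round in which it is away. The result is a time-homogeneous substochastic chain on $\Sigma$. Let $\alpha_\ell$ be the probability that this run is alive and away in its $\ell$-th round. Then $\sum_\ell\alpha_\ell\le d+1$. The probability of being away depends only on the current state. Weighting Lemma 6 by this probability and summing over states gives
$$
\alpha_\ell\le S(d+1)/\ell.
$$
Let $\beta_\ell$ be the probability that the $\ell$-th round of the solo run of $q$ is one of its first $d$ away rounds. Then $\sum_\ell\beta_\ell\le d$.

Suppose that $G$ holds, $\ell_s=\ell$ and $d_s\le d$. By (F2), each player was away fewer than $d$ times between round $s$ and the meeting. So the run of $p$ survives to its $\ell$-th round with conditional probability at least $(d/(d+1))^d\ge1/e$. By independence of the solo runs, the probability in (6) is at most
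$$
e\sum_{\ell\ge L}\alpha_\ell\beta_\ell\le\frac{eS(d+1)d}L\le\frac{6Sd^2}L.
$$

*Step 2: all gap lengths.* Fix $\lambda>0$. Call $s$ *cheap* if $\ell_s<\infty$ and $d_s\le\lambda\ell_s$. Split according to $L\le\ell_s<2L$, for powers of two $L\le T$, and apply (6) with $d=2\lambda L$. This gives
$$
\Pr[G,\ s\text{ is cheap}]\le\sum_L24S\lambda^2L\le48S\lambda^2T.\tag{7}
$$

*Step 3: averaging.* Let $A$ be the event that some round in $[\tau,T]$ is a meeting. On $A$, every $s\le\tau$ has $\ell_s<\infty$. Group the rounds $s\le\tau$ that are not cheap according to their next meeting.

If $s$ is the first round of a group, the group lies in $[s,s+\ell_s)$. So it has at most $\ell_s<d_s/\lambda$ members. These intervals are disjoint for different groups. Hence at most $D(T;I_0)/\lambda$ rounds $s\le\tau$ are not cheap, and
$$
\tau\,\mathbf 1_{A\cap G}\le\frac{D(T;I_0)}\lambda+\sum_{s\le\tau}\mathbf 1\{G,\ s\text{ is cheap}\}.
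$$
Taking expectations and using (7),
$$
\Pr[A]\le\frac1T+\frac m{\lambda\tau}+48S\lambda^2T.
$$
The choice $\lambda=(m/(\tau ST))^{1/3}$ proves the lemma. ∎

### B.3 Proof of Theorem 2

Let $\psi(\tau,T)$ be the probability that $I_0$ has no meeting in $[\tau,T]$. Run $I_0$ and $I_\tau$ with the same coins. By (F1), $p$ and $q$ make the same proposals in both executions through the first meeting from round $\tau$ on. So $\psi(\tau,T)$ is also the probability of no such meeting in $I_\tau$. By (F3),
$$
\mathbb E[D(T;I_\tau)-D(\tau;I_\tau)]\ge(T-\tau)\,\psi(\tau,T).\tag{8}
$$

For part 1, take $T$ large and $\tau=\lfloor T/(1+c_{1/2})\rfloor$. Then $T-\tau\ge c_{1/2}\tau$, so (8) gives $\psi(\tau,T)\le1/2$. Lemma 4 now yields $S(T)(\mathbb E[D(T;I_0)])^2=\Omega(\tau^2/T)=\Omega(T)$.

For part 2, sublinear cost and (8) give $\psi(\tau,T)\to0$ as $T\to\infty$, for every $\tau$. So $I_0$ almost surely has infinitely many meetings. Suppose the claimed inequality fails for all large $T$. By Lemma 4, a meeting in $[2^{n-1},2^n]$ then has probability $O(n^{-4/3})$. These probabilities are summable, so by the Borel–Cantelli lemma there are almost surely only finitely many meetings. This is a contradiction. ∎

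## Appendix C: Analysis of the Relay Protocol

We work in the final market and write $m^\circ$ for its AOSM.

### C.1 Rotations

Given a stable matching $m$, let $\operatorname{next}(i)$ be the arm that $i$ likes best among those that are vacant or prefer $i$ to their holder, if there is one. By stability, $i$ prefers $m(i)$ to $\operatorname{next}(i)$. Draw an arrow from $i$ to the holder of $\operatorname{next}(i)$, if there is one. The following fact is classical [IL86, GI89]. We include a proof that allows vacant arms.

**Lemma 7.** If the arrows contain a cycle, moving each of its players $i$ to $\operatorname{next}(i)$ gives a stable matching. A cycle exists if and only if $m\ne m^\circ$.

*Proof.* The move leaves no arm worse off, so players outside the cycle are in no blocking pair. Let $i$ be on the cycle, and consider an arm that it prefers to $\operatorname{next}(i)$. If this arm is $m(i)$, its new holder is better than $i$. Otherwise its old holder was already better than $i$. So the new matching is stable. It is worse for the players on the cycle, and hence $m\ne m^\circ$.

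Conversely, suppose $X=\{i:m(i)\ne m^\circ(i)\}$ is nonempty, and let $i\in X$. Arm $m^\circ(i)$ prefers $i$ to its holder in $m$. So $a=\operatorname{next}(i)$ exists, and $i$ likes it at least as much as $m^\circ(i)$. By stability, $m^\circ$ matches $a$ to $i$ or to a player that $a$ prefers to $i$. Thus $a$ is also matched in $m$, where its holder is worse than $i$. That holder lies in $X$. So every player of $X$ has an arrow into $X$, and there is a cycle. ∎

### C.2 Closure and Reachability

Call a round *quiet* if nobody is scanning, no countdown is running, and every player proposed to its present home in the previous round. Until the next wake-up, all following rounds are quiet and have the same homes and flags. A quiet round is *settled* if the homes form $m^\circ$ and all flags are down. Put $V=2K^2$.

**Lemma 8 (Closure).** Suppose exactly one player wakes up at the end of a settled round, and nobody wakes up in the next $V$ rounds. Then the last of these rounds is settled.

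*Proof.* The waking player $i$ scans while all others are at home. Its scan stops at $\operatorname{next}(i)$, or exhausts the list if that arm is undefined. It raises no flag and displaces at most one player. In the next round $i$ is back home, and only the displaced player may start a scan.

By induction, the scans follow the arrows from $i$, one at a time. By Lemma 7, no player occurs twice on this path. So $i$ is never rejected at home, no flag is raised, and the scans end within $K(K-1)$ rounds. ∎

**Lemma 9 (Reachability).** There are $N$ and $\eta_0>0$, depending only on $K$ and not on $C$, with the following property. For every joint state there is a list of at most $N$ players, with repetitions allowed. If the next wake-ups are exactly those on the list, in order, with at least $V$ wake-up-free rounds before, between and after them, then a settled round is reached with probability at least $\eta_0$.

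*Proof.* We prescribe the relay coins and the choices of homes. Unless stated otherwise, every relay coin declines to scan. A quiet round is then reached within $V$ rounds of the start, and within $V$ rounds of each wake-up.

Say that an arm *would accept* $i$ if it prefers $i$ to all other players whose home it is. From a quiet round, one wake-up can raise the flag of an unflagged player $i$, without changing any home or lowering any flag, in each of three cases.

1. Some arm that $i$ prefers to its home would accept it. The scan then raises the flag.
2. Player $i$ is rejected at home. It is rejected again on returning from the scan, during its countdown.
3. The homes form a stable matching and $i$ lies on a cycle of arrows. Let the other players of the cycle relay. Then $i$ is displaced within $K(K-1)$ rounds, during its countdown.

One more wake-up can move a flagged player to any chosen home. We make such moves in three stages.

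*Stage 1.* While case 1 applies to some player, move it to such an arm. Each move takes one home up its owner's list, so there are at most $K^2$ moves. Afterwards:

$(*)$ No player prefers to its home an arm that would accept it.

*Stage 2.* While some player is rejected at home, move it to the best arm that would accept it. Such an arm exists, because two players share a home and so some arm is vacant. No arm's best occupant gets worse, so $(*)$ is preserved. By $(*)$, each move goes down a list, so there are at most $K^2$ moves. At the end the homes are distinct, and by $(*)$ they form a stable matching.

*Stage 3.* While the arrows contain a cycle, flag all its players and then move each to its next arm. By Lemma 7, stability is restored after each cycle. Every move goes down a list, so $m^\circ$ is reached within $K^2$ moves.

Finally, each player still flagged wakes up and picks its present home. This takes at most $N=6K^2+K$ wake-ups in total. We prescribed at most $N$ homes and $(N+1)KV$ fair coins, which gives $\eta_0$. ∎

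### C.3 Proof of Theorem 3

The home, scan position, countdown and status bits take $O(K^4)$ values. Lemma 1 then gives the memory bound.

For the cost, condition on all level timers. This fixes $Z$, and wake-ups become independent events with fixed probabilities. Let *epoch $n$* be the interval $[2^n,2^{n+1})$. Let $n_0$ be minimal with $2^{n_0}\ge2Z+C'$, where $C'$ is a sufficiently large constant depending only on $K$ and $C$. In an epoch $n\ge n_0$, of length $E=2^n$, (2) shows that all wake-up probabilities lie in $[C/(6E),\,16C/E]$.

*Reaching a settled round.* Divide the epoch into $C$ equal intervals. Divide each interval into $2N+1$ pieces, each of length at least $\max\{V,\,E/(2C(2N+1))\}$. Take the list that Lemma 9 gives for the state at the start of an interval. Consider the event that, for each $r$, its $r$-th player wakes up once in piece $2r$, and that the interval has no other wake-up. This event has probability at least
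$$
\big(12(2N+1)\big)^{-N}(1-16C/E)^{KE/C}\ge\big(12(2N+1)\big)^{-N}e^{-32K}.
$$
So, whatever the past, each interval contains a settled round with probability at least some $\eta>0$ that does not depend on $C$. Choose $C$ with $(1-\eta)^C\le1/4$. From here on, $O_K$ hides constants depending only on $K$.

*Staying settled.* Call a round *good* if it is settled, or if it lies within $V$ rounds after a single wake-up at the end of a settled round, with no other wake-up since. Call an epoch *crowded* if one of its wake-ups coincides with another or follows another by at most $2V$ rounds. A union bound shows that epoch $n$ is crowded with probability $O_K(2^{-n})$.

By Lemma 8, a good round in an uncrowded epoch is followed by good rounds through the first round of the next epoch. Let $\delta_n$ be the probability that the first round of epoch $n$ is not good. Then $\delta_{n+1}\le\delta_n/4+O_K(2^{-n})$, that is,
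$$
2^{n+1}\delta_{n+1}\le\tfrac12\cdot2^n\delta_n+O_K(1).\tag{9}
$$

*Cost.* Suppose an epoch starts with a good round and is not crowded. It then has at most $V$ mismatched rounds per wake-up, plus at most $V$ at its start. The expected number of wake-ups in an epoch is at most $16KC$. So the expected cost of epoch $n$ is at most $2^n\delta_n+O_K(1)$.

Charge all rounds before epoch $n_0$, and sum over $n_0\le n\le\log T$ using (9). The conditional expected cost is $O(2^{n_0})+O_K(\log T)=O(Z)+O_K(\log T)$. Since $\mathbb EZ=O(t_*+K^2)$, the theorem follows. ∎
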